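\documentclass{siamltex1213}

\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\sep}{\mathrm{sep}}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A short duality proof of eigenvector error bounds for polynomial eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a matrix polynomial is solved through a linearization, the error in an approximate eigenvector can be bounded in terms of a residual norm and a separation.
P\'erez proved such a bound for linearizations that have a right-sided factor containing an identity block.
We give a shorter proof, which consists of one triangular solve and the Cauchy--Schwarz inequality, and involves no angles between vectors of the linearization.
As in the original proof, the eigenvalue is finite, and the separation is positive and comes from a Schur form that starts with the eigenvector under study.
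If the eigenvalue has geometric multiplicity one, any Schur form that lists it first will do.
For block Kronecker linearizations, in the same setting, the argument needs no right-sided factorization and gives a sharper bound, which for the Frobenius companion form is that of Nakatsukasa and Tisseur.
An example shows that the sharper bound is attained.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}

\section{Introduction}\label{sec:intro}
Consider a \emph{matrix polynomial}
\begin{equation}\label{eq:poly}
P(\lambda)=\lambda^dP_d+\cdots+\lambda P_1+P_0,\qquad P_j\in\mathbb{C}^{n\times n},
\end{equation}
of degree $d$, whose determinant does not vanish identically.
The \emph{polynomial eigenvalue problem} asks for its \emph{eigenpairs} $(\lambda_0,x)$, where $\lambda_0\in\mathbb{C}$, $x\neq0$ and $P(\lambda_0)x=0$.
It is usually solved by passing to a \emph{linearization}, a $dn\times dn$ pencil $L(\lambda)=A-\lambda B$ with the same finite eigenvalues.
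In floating point arithmetic the outcome is an approximate eigenpair $(\mu,\widetilde{x})$, and one would like to deduce from a small residual $P(\mu)\widetilde{x}$ that $\sin\angle(x,\widetilde{x})$ is small.

Nakatsukasa and Tisseur \cite{TN} obtained bounds of this kind from linearizations whose eigenvectors have a Vandermonde-like structure.
P\'erez \cite[Theorem 4.1]{Perez} replaced that structure with a factorization $L(\lambda)H(\lambda)=g(\lambda)\otimes P(\lambda)$ in which one block of $H(\lambda)$ is the identity.
When the factorization holds at $\lambda_0$ and $\mu$, his bound reads
\begin{equation}\label{eq:intro-bound}
\sin\angle(x,\widetilde{x})\leq\frac{\|g(\mu)\|_2\,\|P(\mu)\widetilde{x}\|_2}{\sep(\mu,(A_1,B_1))}.
\end{equation}
Here $A_1-\lambda B_1$ is the pencil left after the eigenvector $H(\lambda_0)x$ has been deflated from $L(\lambda)$, and the denominator, assumed positive, is the smallest singular value of $A_1-\mu B_1$.
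A residual bound that uses no linearization was given later by Jia and Zheng \cite[Theorem 3.1]{JZ}, but it has a different denominator and an additional term proportional to $|\mu-\lambda_0|$.

The proof of \eqref{eq:intro-bound} in \cite{Perez}, which builds on \cite{TN}, goes through a second angle, the one between $H(\lambda_0)x$ and $H(\mu)\widetilde{x}$.
This angle is estimated by an eigenvector error bound for pencils \cite[Theorem 2.7]{Perez}.
It is then compared with $\angle(x,\widetilde{x})$ by an inequality for block vectors \cite[Theorem 2.6]{Perez}, which rests on a variational formula for the sine \cite[Lemma 2.5]{Perez}.
Each of the two steps introduces the norm of $H(\mu)\widetilde{x}$, and the two occurrences cancel.
Huang, Jia and Lin had used the same two steps for quadratic problems \cite[Lemmas 2.2 and 2.3]{HJL}.
We know of no other proof of \eqref{eq:intro-bound}.

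In this note we do without the second angle and the three results about it.
Let $y$ be the unit vector along the part of $\widetilde{x}$ orthogonal to $x$.
We pad $y$ with zeros to get a vector $c\in\mathbb{C}^{dn}$, and solve $u^*L(\mu)=c^*$.
The factorization turns this equation into the identity
\[
\sin\angle(x,\widetilde{x})=u^*\bigl(g(\mu)\otimes P(\mu)\widetilde{x}\bigr),
\]
and \eqref{eq:intro-bound} follows from the Cauchy--Schwarz inequality.
Writing an error as the inner product of a residual with the solution of an adjoint equation is the standard duality technique of a posteriori error analysis; see, for instance, \cite{CP,GS}.
The solve we use is the transposed version of the one behind the classical bound for pencils \cite[Lemma 2.2]{HJL}.
Our contribution is the choice of right-hand side, which leads directly to the error in the eigenvector of $P(\lambda)$.

More is saved for block Kronecker linearizations.
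The bound for them in \cite[Theorem 5.2]{Perez} is derived from two explicit factorizations, built from block Toeplitz matrix polynomials in \cite{PerezCond}, and from a case distinction on $|\mu|$.
The adjoint equation needs neither, and it yields a bound that contains both \cite[Theorem 5.2]{Perez} and the bound of \cite{TN} for the Frobenius companion form.

Section \ref{sec:preliminaries} sets out the hypotheses and solves the adjoint equation, and Section \ref{sec:Kronecker} describes block Kronecker pencils.
The bound \eqref{eq:intro-bound} is proved in Section \ref{sec:bounds}, which is independent of Section \ref{sec:Kronecker}, and the block Kronecker bound in Section \ref{sec:bounds-BKL}.
Section \ref{sec:examples} contains two examples.

As for notation, $I_n$ is the identity matrix of order $n$, $e_i$ is the $i$th standard basis vector, and $\otimes$ is the Kronecker product.
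The superscripts $T$ and $*$ indicate the transpose and the conjugate transpose.
For vectors, $\|a\otimes b\|_2=\|a\|_2\|b\|_2$.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Linearizations and right-sided factorizations}
A pencil $L(\lambda)$ is a linearization of \eqref{eq:poly} if $U(\lambda)L(\lambda)V(\lambda)=\mathrm{diag}(P(\lambda),I_{(d-1)n})$ for some matrix polynomials $U(\lambda)$ and $V(\lambda)$ with constant nonzero determinants.
In particular, the null spaces of $L(\lambda_0)$ and $P(\lambda_0)$ have the same dimension, the \emph{geometric multiplicity} of $\lambda_0$.

Given an eigenvalue $\lambda_0$, we work with the two properties of \cite{Perez}.

\medskip

\begin{itemize}
\item[\rm P1.] On some set $\Omega\subseteq\mathbb{C}$ containing $\lambda_0$, there are functions $H:\Omega\to\mathbb{C}^{dn\times n}$ and $g:\Omega\to\mathbb{C}^d$ such that $L(\lambda)H(\lambda)=g(\lambda)\otimes P(\lambda)$.
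\item[\rm P2.] There is an index $i\in\{1,\ldots,d\}$ such that $(e_i^T\otimes I_n)H(\lambda)=I_n$ on $\Omega$.
\end{itemize}

\medskip

\noindent
In \cite{Perez} it is also required that $H(\lambda)$ have full column rank, which follows from P2, and that $g(\lambda)\neq0$, which we do not use.

\subsection{The acute angle between two vectors}
The acute angle between unit vectors $x,\widetilde{x}\in\mathbb{C}^n$ is defined by $\cos\angle(x,\widetilde{x})=|x^*\widetilde{x}|$.
Thus $\widetilde{x}-x(x^*\widetilde{x})$, the part of $\widetilde{x}$ orthogonal to $x$, has norm $\sin\angle(x,\widetilde{x})$.
If the angle is nonzero, normalizing this part gives a vector $y$ with
\begin{equation}\label{eq:y}
\|y\|_2=1,\qquad y^*x=0,\qquad y^*\widetilde{x}=\sin\angle(x,\widetilde{x}).
\end{equation}

\subsection{The adjoint equation for a pencil}
Consider a generalized Schur form of $L(\lambda)$ with $\lambda_0$ in the first position,
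\begin{equation}\label{eq:Schur}
Q^*L(\lambda)Z=\begin{bmatrix}\beta-\lambda\alpha&\star\\0&A_1-\lambda B_1\end{bmatrix},\qquad\lambda_0=\frac{\beta}{\alpha},
\end{equation}
where $Q$ and $Z$ are unitary and the row $\star$ plays no role.
The first column $z_1$ of $Z$ satisfies $L(\lambda_0)z_1=0$.
The \emph{separation} is
\[
\sep(\mu,(A_1,B_1)):=\sigma_{\min}(A_1-\mu B_1).
\]
When it is positive, it equals $1/\|(A_1-\mu B_1)^{-1}\|_2$.

\begin{lemma}\label{lemma:adjoint}
Let $L(\lambda)$ be as in \eqref{eq:Schur}, and let $\sep(\mu,(A_1,B_1))>0$.
If $c^*z_1=0$, then there is a vector $u$ with
\[
u^*L(\mu)=c^*\qquad\mbox{and}\qquad\|u\|_2\leq\frac{\|c\|_2}{\sep(\mu,(A_1,B_1))}.
\]
\end{lemma}
\begin{proof}
We have $c^*Z=[\,0\;\;f^*\,]$ with $\|f\|_2=\|c\|_2$.
Take $u^*:=[\,0\;\;f^*(A_1-\mu B_1)^{-1}\,]\,Q^*$.
This vector obeys the norm bound, and \eqref{eq:Schur} gives $u^*L(\mu)Z=[\,0\;\;f^*\,]=c^*Z$.
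\end{proof}

\section{Block Kronecker pencils}\label{sec:Kronecker}
For $k\geq0$, let
\[
L_k(\lambda):=\begin{bmatrix}-1&\lambda&&\\&\ddots&\ddots&\\&&-1&\lambda\end{bmatrix}
\qquad\mbox{and}\qquad
\Lambda_k(\lambda):=\begin{bmatrix}\lambda^k&\cdots&\lambda&1\end{bmatrix}^T,
\]
where $L_k(\lambda)$ is $k\times(k+1)$, and is empty if $k=0$.
At every $\lambda\in\mathbb{C}$ the matrix $L_k(\lambda)$ has full row rank, and back substitution shows that
\begin{equation}\label{eq:kernel}
(L_k(\lambda)\otimes I_n)v=0\quad\Longleftrightarrow\quad v=\Lambda_k(\lambda)\otimes w\ \mbox{ for some }w\in\mathbb{C}^n.
\end{equation}

\begin{definition}[block Kronecker linearization \cite{DLPV}]
Let $d=\epsilon+\eta+1$ with integers $\epsilon,\eta\geq0$.
A \emph{block Kronecker linearization} of $P(\lambda)$ is a pencil
\begin{equation}\label{eq:BK}
L(\lambda)=\begin{bmatrix}M(\lambda)&L_\eta(\lambda)^T\otimes I_n\\L_\epsilon(\lambda)\otimes I_n&0\end{bmatrix}
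\end{equation}
whose $(\eta+1)n\times(\epsilon+1)n$ block $M(\lambda)$ satisfies
\begin{equation}\label{eq:M}
(\Lambda_\eta(\lambda)^T\otimes I_n)\,M(\lambda)\,(\Lambda_\epsilon(\lambda)\otimes I_n)=P(\lambda).
\end{equation}
\end{definition}

Such pencils exist for every choice of $\epsilon$ and $\eta$, and they are linearizations of $P(\lambda)$ \cite{DLPV}.
We need these two facts only in Example \ref{ex:sharp}.
The Frobenius companion form is the case $\eta=0$, $M(\lambda)=[\,\lambda P_d+P_{d-1}\;\;P_{d-2}\;\cdots\;P_0\,]$.

\section{Eigenvector error bounds by duality}\label{sec:bounds}
We now prove the main theorem of \cite{Perez}.

\begin{theorem}[{\cite[Theorem 4.1]{Perez}}]\label{thm:main}
Let $(\lambda_0,x)$ be an eigenpair of the matrix polynomial \eqref{eq:poly} with $\|x\|_2=1$, and let $L(\lambda)$ be a linearization with properties {\rm P1} and {\rm P2}.
Take a Schur form \eqref{eq:Schur} in which $z_1$ is a multiple of $H(\lambda_0)x$.
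Then, for every unit vector $\widetilde{x}$ and every $\mu\in\Omega$ with $\sep(\mu,(A_1,B_1))>0$,
\begin{equation}\label{eq:main}
\sin\angle(x,\widetilde{x})\leq\frac{\|g(\mu)\|_2\,\|P(\mu)\widetilde{x}\|_2}{\sep(\mu,(A_1,B_1))}.
\end{equation}
\end{theorem}
\begin{proof}
We may assume that the angle is nonzero.
Take $y$ as in \eqref{eq:y}, and consider the unit vector $c:=e_i\otimes y$.
By P2, $c^*H(\lambda)=y^*$ on $\Omega$.
Hence $c^*z_1$ is a multiple of $y^*x=0$.
With $u$ from Lemma \ref{lemma:adjoint}, property P1 gives
\[
\sin\angle(x,\widetilde{x})=y^*\widetilde{x}=c^*H(\mu)\widetilde{x}=u^*L(\mu)H(\mu)\widetilde{x}=u^*\bigl(g(\mu)\otimes P(\mu)\widetilde{x}\bigr).
\]
Since $\|u\|_2\leq1/\sep(\mu,(A_1,B_1))$, the Cauchy--Schwarz inequality yields \eqref{eq:main}.
\end{proof}

The proof does not require $L(\mu)$ to be invertible, so $\mu=\lambda_0$ is allowed whenever the separation there is positive.

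\begin{remark}\label{rem:z1}
{\rm
The condition on $z_1$ is not printed in \cite[Theorem 4.1]{Perez}, but it is assumed in the proof there, as a hypothesis of \cite[Theorem 2.7]{Perez}.
It only specifies which eigenvector is being approximated.
Indeed, by P1 and P2, the matrix $H(\lambda_0)$ maps the null space of $P(\lambda_0)$ injectively into that of $L(\lambda_0)$, and hence onto it, since the dimensions agree.
So in \emph{every} Schur form \eqref{eq:Schur}, $z_1$ is a multiple of $H(\lambda_0)x$ for some unit eigenvector $x$.
If $\lambda_0$ has geometric multiplicity one, the condition is therefore automatic.
For higher geometric multiplicity, \eqref{eq:main} can fail without it; see Example \ref{ex:z1}.
}
\end{remark}

\section{Eigenvector error bounds from block Kronecker linearizations}\label{sec:bounds-BKL}
For the pencils \eqref{eq:BK} there is no need to construct $H(\lambda)$, because the two block columns of the adjoint equation give what we need.
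We are also free to spread $y$ over $\epsilon+1$ blocks of $c$.

\begin{theorem}\label{thm:BK}
Let $(\lambda_0,x)$ be an eigenpair of the matrix polynomial \eqref{eq:poly} with $\|x\|_2=1$, and let $L(\lambda)$ be a block Kronecker linearization \eqref{eq:BK}.
Take a Schur form \eqref{eq:Schur} in which the first $\epsilon+1$ blocks of $z_1$, of length $n$ each, are multiples of $x$.
Then, for every unit vector $\widetilde{x}$ and every $\mu\in\mathbb{C}$ with $\sep(\mu,(A_1,B_1))>0$,
\begin{equation}\label{eq:BK-bound}
\sin\angle(x,\widetilde{x})\leq\frac{\|P(\mu)\widetilde{x}\|_2}{\|\Lambda_\epsilon(\mu)\|_2\,\|\Lambda_\eta(\mu)\|_2\;\sep(\mu,(A_1,B_1))}.
\end{equation}
\end{theorem}
\begin{proof}
In this proof $M$, $L_k$ and $\Lambda_k$ are evaluated at $\mu$.
Assume that the angle is nonzero, take $y$ as in \eqref{eq:y}, and set $c^*:=[\,\Lambda_\epsilon^*\otimes y^*\;\;0\,]$.
Then $c^*z_1=0$ and $\|c\|_2=\|\Lambda_\epsilon\|_2$.
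Partition the vector of Lemma \ref{lemma:adjoint} as $u^*=[\,u_1^*\;\;u_2^*\,]$, according to the block rows of \eqref{eq:BK}.
The equation $u^*L(\mu)=c^*$ becomes
\[
u_1^*M+u_2^*(L_\epsilon\otimes I_n)=\Lambda_\epsilon^*\otimes y^*,\qquad u_1^*(L_\eta^T\otimes I_n)=0.
\]
Transposing the second equation and using \eqref{eq:kernel}, we get $u_1^*=\Lambda_\eta^T\otimes w^T$ for some $w\in\mathbb{C}^n$, and
\[
\|w\|_2=\frac{\|u_1\|_2}{\|\Lambda_\eta\|_2}\leq\frac{\|\Lambda_\epsilon\|_2}{\|\Lambda_\eta\|_2\;\sep(\mu,(A_1,B_1))}.
\]
Multiply the first equation on the right by $\Lambda_\epsilon\otimes\widetilde{x}$.
The term with $u_2$ vanishes by \eqref{eq:kernel}, and \eqref{eq:M} leaves
\[
w^TP(\mu)\widetilde{x}=\|\Lambda_\epsilon\|_2^2\,\sin\angle(x,\widetilde{x}).
\]
The Cauchy--Schwarz inequality now gives \eqref{eq:BK-bound}.
\end{proof}

\begin{remark}
{\rm
The right-sided factors used for \eqref{eq:BK} in \cite{Perez} begin with a scalar multiple of $\Lambda_\epsilon(\lambda)\otimes I_n$, so the condition on $z_1$ in Theorem \ref{thm:main} implies the one in Theorem \ref{thm:BK}.
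The latter is again automatic when the null space of $P(\lambda_0)$ is spanned by $x$.
To see this, look at $L(\lambda_0)z_1=0$.
By \eqref{eq:kernel}, the second block row says that $z_1$ begins with $\Lambda_\epsilon(\lambda_0)\otimes x'$ for some $x'\in\mathbb{C}^n$.
The first block row, multiplied on the left by $\Lambda_\eta(\lambda_0)^T\otimes I_n$, then says that $P(\lambda_0)x'=0$.
}
\end{remark}

Let us compare \eqref{eq:BK-bound} with the earlier bounds.
Since $\|\Lambda_k(\mu)\|_2\geq\max\{1,|\mu|^k\}$ and $\epsilon+\eta=d-1$, it implies
\[
\sin\angle(x,\widetilde{x})\leq\frac{\|P(\mu)\widetilde{x}\|_2}{\max\{1,|\mu|^{d-1}\}\;\sep(\mu,(A_1,B_1))},
\]
which is \cite[Theorem 5.2]{Perez}.
For $|\mu|=1$, the bound \eqref{eq:BK-bound} is smaller than this one by the factor $\sqrt{(\epsilon+1)(\eta+1)}$, which equals $(d+1)/2$ when $\epsilon=\eta$.
For the Frobenius companion form,
\[
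\|\Lambda_\epsilon(\mu)\|_2\,\|\Lambda_\eta(\mu)\|_2=\Bigl(\sum_{j=0}^{d-1}|\mu|^{2j}\Bigr)^{1/2},
\]
and \eqref{eq:BK-bound} is exactly the bound of Nakatsukasa and Tisseur \cite{TN}, as stated in \cite[Theorem 5.1]{Perez}.
The argument of \cite{Perez} recovers that bound up to a factor $\sqrt{d}$.

\section{Examples}\label{sec:examples}
The first example shows that the condition on $z_1$ cannot be omitted.

\begin{example}\label{ex:z1}
{\rm
Let $d=1$ and $P(\lambda)=L(\lambda)=\mathrm{diag}(\lambda,2\lambda)$, with $H=I_2$, $g=1$, $\lambda_0=0$ and $Q=Z=I_2$.
Take $x=e_2$, which is an eigenvector but not a multiple of $z_1=e_1$, and take $\widetilde{x}=e_1$ and $\mu\neq0$.
The left-hand side of \eqref{eq:main} is $1$, while the right-hand side is $|\mu|/(2|\mu|)=1/2$.
}
\end{example}

The second example shows that equality can occur in \eqref{eq:BK-bound} for every $\epsilon$, $\eta$ and $\mu$.
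Hence $\|\Lambda_\epsilon(\mu)\|_2\|\Lambda_\eta(\mu)\|_2$ cannot be replaced by a larger function of these three quantities.

\begin{example}\label{ex:sharp}
{\rm
Choose $\lambda_0\neq\mu$ and $t>0$, and let $a$ and $b$ be the unit vectors along $\Lambda_\epsilon(\mu)$ and $\overline{\Lambda_\eta(\mu)}$.
We use two $d\times d$ pencils of the form \eqref{eq:BK} with $n=1$.
The first, $K_1(\lambda)$, linearizes $p_1(\lambda)=(\lambda-\lambda_0)^d$.
The second, $K_2(\lambda)$, has the constant block $M=t\,ba^*$, so the polynomial $p_2(\lambda)$ given by \eqref{eq:M} satisfies
\[
p_2(\mu)=t\,\|\Lambda_\epsilon(\mu)\|_2\,\|\Lambda_\eta(\mu)\|_2.
\]
Then $L(\lambda)=K_1(\lambda)\otimes e_1e_1^T+K_2(\lambda)\otimes e_2e_2^T$ is a block Kronecker linearization of $P(\lambda)=\mathrm{diag}(p_1(\lambda),p_2(\lambda))$.
Up to a permutation it equals $\mathrm{diag}(K_1(\lambda),K_2(\lambda))$.
Schur forms of these two blocks give a Schur form \eqref{eq:Schur} that meets the condition of Theorem \ref{thm:BK} with $x=e_1$.

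The matrix $A_1-\mu B_1$ is unitarily equivalent to $\mathrm{diag}(T,K_2(\mu))$.
Here $T$ has order $d-1$, does not depend on $t$, and is nonsingular because $p_1(\mu)\neq0$.
Moreover,
\[
K_2(\mu)=\begin{bmatrix}0&L_\eta(\mu)^T\\L_\epsilon(\mu)&0\end{bmatrix}+t\begin{bmatrix}b\\0\end{bmatrix}\begin{bmatrix}a\\0\end{bmatrix}^*.
\]
The first term has rank $d-1$, and the two unit vectors in the second term span its left and right null spaces.
So the singular values of $K_2(\mu)$ are $t$ and $d-1$ positive numbers independent of $t$.
For small $t$ we conclude that $\sep(\mu,(A_1,B_1))=t$.
With $\widetilde{x}=e_2$, both sides of \eqref{eq:BK-bound} equal $1$.
}
\end{example}

\end{document}
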